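\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dW}{d_{\mathrm W}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Fluctuations of functions of sparse Erd\H{o}s--R\'enyi graphs\\ through one quadratic form}
\author{Claude}
\date{Autonomous unpublished manuscript}

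\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Chu's central limit theorem for $f(A)_{ii}$, where $A$ is the normalized adjacency matrix of $\mathcal G(N,p)$, $N^{-1+\tau}\le p\le N^{-\tau}$, and $f$ is a smooth function supported in the bulk, on a global or mesoscopic scale. We reduce $f(A)_{ii}$ to one real quadratic form in the $i$-th row, using no random matrix input other than the local semicircle law. We assume a lower bound on the variance, weaker than the one implicit in Chu's proof, and show that the theorem is false without such a bound. After subtracting the contribution of $A_{ii}$, we obtain a Wasserstein estimate that needs no assumption on the variance.
\end{abstract}

\section{Introduction}

Throughout, $\tau>0$ is a small constant. We work with the following ensemble.

\begin{definition}[Sparse matrix]\label{def:sparse}
Let $N^{\tau/2}\le q\le N^{1/2-\tau/2}$, and let $H$ be a real symmetric $N\times N$ random matrix such that
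\begin{enumerate}
\item[(i)] the entries $H_{jk}$, $j\le k$, are independent, and those with $j<k$ have a common law;
\item[(ii)] $\E H_{jk}=0$, $\E H_{jk}^2=(1+O(\delta_{jk}))/N$ and $\E H_{jk}^4\asymp 1/(Nq^2)$;
\item[(iii)] $\E|H_{jk}|^r\le C_r/(Nq^{r-2})$ for each $r\ge3$.
\end{enumerate}
With $\one$ the all-ones vector and $0\le\gamma\le Cq$ deterministic, put $A:=H+\gamma N^{-1}\one\one^\top$.
\end{definition}

The main example comes from the Erd\H{o}s--R\'enyi graph $\mathcal G(N,p)$, whose adjacency matrix has independent Bernoulli$(p)$ entries on and above the diagonal. For $N^{-1+\tau}\le p\le N^{-\tau}$, dividing this matrix by $\sqrt{Np(1-p)}$ gives a matrix $A$ as above, with $\gamma\asymp q=\sqrt{Np}$. The choice $\gamma=0$ gives the centred matrix $H$.

The spectrum of $A$ follows the semicircle density $\varrho_{sc}(x):=\frac1{2\pi}\sqrt{(4-x^2)_+}$ down to small scales \cite{EKYY}, and fluctuations of linear eigenvalue statistics of sparse matrices were studied in \cite{ST,He}. For individual entries of a function of the matrix, limit laws were found for Gaussian matrices in \cite{LP} and for Wigner matrices in \cite{PRS,ORS,ES}, with mesoscopic scales treated in \cite{CES}. The sparse case is due to Chu \cite{Chu}. The purpose of this note is to give a simpler proof of that result.

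We take the same test functions as \cite{Chu}. Fix a real $F\in C_c^\infty(\R)$, not identically zero. For $\eta\in[N^{-1+\tau},1]$ and $|E|\le2-\tau$, let
\begin{equation}\label{eq:f}
f(x):=F\Bigl(\frac{x-E}{\eta}\Bigr)\,,\qquad\text{and assume}\quad \operatorname{supp}f\subset[-2+\tau,2-\tau]\,.
\end{equation}
Let $S$ have density $\varrho_{sc}$. Its orthonormal polynomials are the Chebyshev polynomials of the second kind, $U_0=1$, $U_1=x$, $U_2=x^2-1,\dots$, and we write $c_k:=\E[f(S)U_k(S)]$. Let $\kappa:=\E H_{12}^4-3N^{-2}\asymp1/(Nq^2)$ be the fourth cumulant of $H_{12}$, and set
\[
V:=\frac2N\operatorname{Var}f(S)+N\kappa\bigl(\E[f(S)(1-S^2)]\bigr)^2=\frac2N\sum_{k\ge1}c_k^2+N\kappa c_2^2\,.
\]
Finally, $Z$ denotes a standard Gaussian variable and $i$ is any index.

\begin{theorem}[{\cite[Theorem 1.2]{Chu}}, with the variance condition made explicit]\label{thm:main}
Let $A$ be as in Definition \ref{def:sparse} and $f$ as in \eqref{eq:f}. Suppose that
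\begin{equation}\label{eq:nondeg}
V\ge N^{\tau/40}\,\eta^2\bigl(q^{-4}+N^{-1}\bigr)\,.
\end{equation}
Then, as $N\to\infty$,
\[
\frac{f(A)_{ii}-\E f(A)_{ii}}{\sqrt V}\xrightarrow{d}Z\,,\qquad
\E f(A)_{ii}=\int f(x)\varrho_{sc}(x)\,\dd x+O\bigl(N^{-\tau/100}\sqrt V\bigr)\,.
\]
\end{theorem}

We deduce this from an estimate that does not require \eqref{eq:nondeg}. The Wasserstein distance $\dW(X,Y)$ is the supremum of $|\E\varphi(X)-\E\varphi(Y)|$ over $1$-Lipschitz functions $\varphi$.

\begin{theorem}[Quantitative version]\label{thm:quant}
Let $A$ be as in Definition \ref{def:sparse} and $f$ as in \eqref{eq:f}, and put $\sigma^2:=V-2c_1^2/N$. For every fixed $\varepsilon>0$,
\[
\dW\bigl(f(A)_{ii}-c_0-c_1H_{ii},\,\sigma Z\bigr)=O\biggl(N^\varepsilon\Bigl(\frac{\eta}{q^2}+\frac1N\Bigr)\biggr)\,.
\]
\end{theorem}

\begin{remark}\label{rem}
(i) Condition \eqref{eq:nondeg} is not in the statement of \cite[Theorem 1.2]{Chu}. That paper instead takes $V\asymp\eta/N+\eta^2/q^2$ for granted: this is asserted in its Remark 1.3(i) and used in its proof, for instance in the first display after the proof of its Lemma 3.3. Since $q^{-2}\ge N^\tau\max(q^{-4},N^{-1})$, this relation implies \eqref{eq:nondeg}. Thus Theorem \ref{thm:main} contains every case established in \cite{Chu}, for all $q$ and $\eta$ and on both sides of the transition at $\eta\asymp q^2/N$. It also covers further cases. For example, by \eqref{eq:sigma} below, \eqref{eq:nondeg} holds for every $F$ when $\eta\le N^{-\tau/20}\min(1,q^4/N)$, even if $c_2=0$.

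(ii) Theorem \ref{thm:main} is false if \eqref{eq:nondeg} is deleted. Take $\mathcal G(N,p)$ with $p=N^{-1/4}$, and let $\eta=1$, $E=0$. Let $F$ be odd and supported in $[-1,1]$, with $xF(x)\ge0$. Then $c_0=c_2=0<c_1$ and $NV=2\E F(S)^2$. Moreover $\E|H_{ii}|\le2\sqrt{p/N}$ and $q^{-2}$ are both $O(N^{-5/8})$. By Theorem \ref{thm:quant}, $(f(A)_{ii}-\E f(A)_{ii})/\sqrt V$ converges to a centred Gaussian of variance $1-c_1^2/\E F(S)^2<1$. We do not classify the functions that violate \eqref{eq:nondeg} but still satisfy the conclusion.
\end{remark}

The proof in \cite{Chu} derives a differential equation for the characteristic function by a cumulant expansion of arbitrarily high order, treats the mean by a second expansion, and evaluates a singular double integral for the variance. Besides the local semicircle law, it relies on the isotropic law of \cite{HHW} and on the concentration estimate \cite[Proposition 3.1]{He}. Of all this we keep only the local semicircle law.

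We linearize the Schur complement formula, as was done for Wigner matrices by Pizzo, Renfrew and Soshnikov \cite{PRS} and, closest to our argument, by Erd\H{o}s and Schr\"oder \cite[Section 4]{ES}. The term $c_1H_{ii}$ appears in both works. Two observations then keep the proof short. First, the large mean $\gamma$ cancels exactly from the Schur complement, so no isotropic law is needed; a related use of the resolvent identity in the direction $\one$ is \cite[(3.14)]{HHW}. Second, integrating over the spectral parameter before computing any distribution leaves a single real quadratic form. Its matrix is $g(M)$, where $M$ is a minor of $A$ and $g=\sum_kc_{k+2}U_k$ on $[-2,2]$, so Parseval's identity gives the variance. The use of Chebyshev polynomials to diagonalize such variances is classical \cite{Joh}. So is the normal approximation of quadratic forms \cite{deJong,Cha,PS}; we prove the version we need by a Stein coupling argument in the spirit of \cite{CR}.

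\section{Preliminaries}

We assume that $N$ is large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\tau$, $F$ and the constants in Definition \ref{def:sparse}. We write $\|X\|_r$ for the $L^r$ norm of a random variable, $|u|$ for the Euclidean norm of a vector, and $\|T\|$, $\|T\|_{\HS}$ for the operator and Hilbert--Schmidt norms of a matrix.

\begin{definition}[Domination in moments]
For deterministic $Y>0$, we write $X\prec Y$ if $\|X\|_r\le C_{r,\varepsilon}N^\varepsilon Y$ for all $r\ge1$ and $\varepsilon>0$, uniformly in the indices and spectral parameters involved.
\end{definition}

This relation is preserved by sums, by products, and by maxima over $O(N^2)$ indices.

For $z=x+\ii y\notin\R$, let $G(z):=(A-z)^{-1}$ and $m(z):=\E(S-z)^{-1}$. Recall that $|m|<1$, that $1/m=-z-m$, and that $m'$ is bounded when $x$ stays away from $\pm2$.

\begin{theorem}[Local semicircle law {\cite[Theorem 2.9]{EKYY}}]\label{thm:local}
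Fix $c>0$. For $|x|\le2-c$ and $0<|y|\le2$,
\[
G_{jk}-\delta_{jk}m\prec\frac1q+\frac1{\sqrt{N|y|}}+\frac1{N|y|}\,,\qquad
\frac1N\Tr G-m\prec\frac1{q^2}+\frac1{N|y|}\,.
\]
\end{theorem}

In \cite{EKYY} these bounds hold, up to a factor $N^\varepsilon$, outside an event whose probability is smaller than any power of $1/N$. The moment form follows, since both left-hand sides are at most $2/|y|$ in modulus. That paper is written for $\E H_{jj}^2=1/N$ and $C_r=C^r$, which covers $\mathcal G(N,p)$. We use the customary version for Definition \ref{def:sparse}, as does \cite[Theorem 2.5]{Chu}; see also \cite[Theorem 2.6 and Remark 2.7]{He}.

\begin{lemma}[Stein's bound {\cite[Theorem 3.1]{Ross}}]\label{lem:stein}
For a real random variable $W\in L^2$, we have $\dW(W,Z)\le\sup_\phi|\E[W\phi(W)-\phi'(W)]|$, where $\phi$ ranges over the functions such that $\phi$ and $\phi'$ are $2$-Lipschitz.
\end{lemma}

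Next we set up the functional calculus. Fix a smooth even real function $\chi$, supported in $[-1,1]$ and equal to $1$ near $0$, and define
\[
\tilde f(z):=\Bigl(f(x)+\ii yf'(x)-\frac{y^2}2f''(x)\Bigr)\chi(y/\eta)\,,\qquad
\I[W]:=\frac1\pi\int_\C\partial_{\bar z}\tilde f(z)\,W(z)\,\dd^2z\,.
\]

\begin{lemma}[Helffer--Sj\"ostrand formula \cite{Davies}]\label{lem:HS}
For all $\lambda\in\R$ we have $f(\lambda)=\I[(\lambda-z)^{-1}]$.
\end{lemma}

Let $\Omega:=\{z:x\in\operatorname{supp}f,\ 0<|y|\le\eta\}$, a set of diameter $O(\eta)$. For $z\in\Omega$ we always write $t:=\eta/|y|\ge1$. Applying $\partial_{\bar z}$ to the bracket in $\tilde f$ gives $-y^2f'''(x)/4$, and $t\asymp1$ wherever $\chi'(y/\eta)\neq0$. Hence $\partial_{\bar z}\tilde f$ vanishes outside $\Omega$ and is $O(\eta^{-1}t^{-2})$ on $\Omega$. It follows that, for random $W$ and $r\ge1$,
\begin{equation}\label{eq:I}
\|\I[W]\|_r\lesssim\eta\sup_{z\in\Omega}t^{-2}\|W(z)\|_r\,,\qquad
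\sup_{\zeta\in\C}\int_\C\frac{|\partial_{\bar z}\tilde f(z)|}{|\zeta-z|}\,\dd^2z\lesssim1\,.
\end{equation}

For $\lambda\in[-2,2]$ and $|s|<1$ we have the generating function $\sum_ks^kU_k(\lambda)=(1-\lambda s+s^2)^{-1}$. At $s=-m$ it reads $(\lambda-z)^{-1}=\sum_k(-1)^km^{k+1}U_k(\lambda)$. By orthonormality and Lemma \ref{lem:HS},
\begin{equation}\label{eq:cheb}
\E\frac{U_k(S)}{S-z}=(-1)^km^{k+1}\,,\qquad c_k=(-1)^k\,\I[m^{k+1}]\,.
\end{equation}

Finally, we record the size of $\sigma^2=2b/N+N\kappa c_2^2$, where $b:=\sum_{k\ge2}c_k^2$. Put $\ell(x):=c_0+c_1x$. Any two norms on the affine functions are equivalent, and $f$ vanishes on $[2-\tau,2]$, so
\[
\E\ell(S)^2\lesssim\E[\ell(S)^2;S\ge2-\tau]\le\E(f(S)-\ell(S))^2=b\,.
\]
Thus $b\asymp b+\E\ell(S)^2=\E f(S)^2\asymp\eta$. We conclude that
\begin{equation}\label{eq:sigma}
V\ge\sigma^2\asymp\frac\eta N+\frac{c_2^2}{q^2}\,,\qquad\text{while}\qquad|c_1|+|c_2|\lesssim\int|f|\lesssim\eta\,.
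\end{equation}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:quant}}

We abbreviate
\[
n:=N-1\,,\qquad\psi:=\frac1q+\frac1{\sqrt{N\eta}}\le1\,,\qquad\Delta:=\eta\psi^2\asymp\frac\eta{q^2}+\frac1N\,.
\]
From now on, matrix indices $j,k$ are different from $i$. Let $M$ be the matrix $A$ with its $i$-th row and column deleted, and let $h:=(H_{ji})_{j\ne i}$, which is independent of $M$. For a complex symmetric $n\times n$ matrix $T$, define
\[
Q(T):=h^\top Th-\frac1N\Tr T=\sum_jT_{jj}\xi_j+2\sum_{j<k}T_{jk}h_jh_k\,,\qquad\xi_j:=h_j^2-\frac1N\,.
\]
For deterministic $T$ the summands are orthogonal, and $\E\xi_j^2=\kappa+2N^{-2}$. Hence $\E|Q(T)|^2$ equals
\begin{equation}\label{eq:var}
v(T):=\kappa\sum_j|T_{jj}|^2+\frac2{N^2}\|T\|_{\HS}^2\lesssim\frac{\max_j|T_{jj}|^2}{q^2}+\frac{\|T\|_{\HS}^2}{N^2}\,.
\end{equation}
Now set
\[
g(\zeta):=\I\Bigl[\frac{m(z)^2}{\zeta-z}\Bigr]\quad(\zeta\in\C)\,,\qquad B:=g(M)\,.
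\]
By \eqref{eq:I}, $|g|\lesssim1$ on $\C$. Also $g$ is real on $\R$, because replacing $z$ by $\bar z$ conjugates both $m$ and $\partial_{\bar z}\tilde f$. So $B$ is real symmetric, independent of $h$, and $\|B\|\lesssim1$. Both theorems will follow from the next two statements, neither of which assumes \eqref{eq:nondeg}.

\begin{lemma}\label{lem:lin}
We have $\|f(A)_{ii}-c_0-c_1H_{ii}-Q(B)\|_1\prec\Delta$.
\end{lemma}

\begin{proposition}\label{prop:clt}
We have $\dW(Q(B),\sigma Z)\prec\Delta$.
\end{proposition}

\subsection{Proof of Lemma \ref{lem:lin}}

Let $z\in\Omega$ and $R:=(M-z)^{-1}$. Since $1/(N|y|)\le t\psi^2$, Theorem \ref{thm:local} gives
\begin{equation}\label{eq:local}
G_{ii}-m\prec t\psi\,,\qquad R_{jk}-\delta_{jk}m\prec t\psi\,,\qquad\frac1N\Tr R-m\prec t\psi^2\,.
\end{equation}
For $R$, we apply the theorem to $sM$ with $s:=\sqrt{N/n}$, which satisfies Definition \ref{def:sparse} in dimension $n$ with $\tau/2$ in place of $\tau$. We then use $R=s(sM-sz)^{-1}$ and $s\,m(sz)=m(z)+O(1/N)$.

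Let $a:=h+\gamma N^{-1}\one\in\R^n$. The Schur complement formula states that $1/G_{ii}=A_{ii}-z-a^\top Ra$. Therefore
\begin{equation}\label{eq:schur}
G_{ii}-m=m^2X+m(G_{ii}-m)X\,,\qquad X:=\frac1m-\frac1{G_{ii}}=a^\top Ra-A_{ii}-m\,.
\end{equation}

We first eliminate $\gamma$. Let $\widehat H:=M-\E M$ be the minor of $H$, and put $u:=\one/n$ and $w:=(z-\widehat H)u$. Then $(M-z)u=\gamma N^{-1}\one-w$, so $a=h+w+(M-z)u$ and
\[
a^\top Ra=(h+w)^\top R(h+w)+2(h+w)^\top u+\frac\gamma N-w^\top u\,.
\]
The term $\gamma/N$ cancels against $A_{ii}=H_{ii}+\gamma/N$, leaving
\[
X=Q(R)-H_{ii}+\mathcal E\,,\qquad\mathcal E:=\Bigl(\frac1N\Tr R-m\Bigr)+(2h+w)^\top(u+Rw)\,.
\]

Each row sum of $\widehat H$ is a sum of independent centred variables and has fourth moment $O(1)$. Hence $\|w_j\|_4\lesssim1/N$. Since $\|R\|\le1/|y|$ and $|y|\le1$, we get
\[
\bigl\||w|\bigr\|_4\lesssim\frac1{\sqrt N}\,,\qquad\bigl\||u+Rw|\bigr\|_4\lesssim\frac1{\sqrt N|y|}\,.
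\]
The vector $u+Rw$ is independent of $h$, so $\E|h^\top(u+Rw)|^2=N^{-1}\E|u+Rw|^2$. Using Cauchy--Schwarz for $w^\top(u+Rw)$, we find that the last term of $\mathcal E$ has $L^2$ norm $O(1/(N|y|))$. By \eqref{eq:local}, it follows that $\|\mathcal E\|_2\prec t\psi^2$.

Next, \eqref{eq:var}, the identity $\|R\|_{\HS}^2=y^{-1}\operatorname{Im}\Tr R$ and the bound $R_{jj}\prec t$ give
\[
\E|Q(R)|^2=\E v(R)\prec\frac{t^2}{q^2}+\frac t{N|y|}\le t^2\psi^2\,.
\]
As $\|H_{ii}\|_2\lesssim N^{-1/2}\le\psi$, we obtain $\|X\|_2\prec t\psi$. Now \eqref{eq:schur} yields
\[
\bigl\|G_{ii}-m+m^2H_{ii}-m^2Q(R)\bigr\|_1\le\|\mathcal E\|_2+\|G_{ii}-m\|_2\|X\|_2\prec t^2\psi^2\,.
\]
Apply $\I$ and use \eqref{eq:I}. We have $\I[G_{ii}]=f(A)_{ii}$ by Lemma \ref{lem:HS}, $\I[m]=c_0$ and $\I[m^2]=-c_1$ by \eqref{eq:cheb}, and $\I[m^2Q(R)]=Q(B)$ by linearity. This proves the lemma.\qed

\subsection{Proof of Proposition \ref{prop:clt}}

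We begin with a deterministic matrix in place of $B$.

\begin{lemma}\label{lem:quad}
Let $T$ be deterministic and real symmetric. Let $K\ge1$ satisfy $|T_{jk}|\le Kq$ and $(T^2)_{jj}\le K^2N$ for all $j,k$. Then
\[
\dW(Q(T),Z)\lesssim|v(T)-1|+\frac{K^3}q+\frac{K\|T\|}N\,.
\]
\end{lemma}

\begin{proof}
Let $T_0$ be the off-diagonal part of $T$. Put $W:=Q(T)$, $Y:=T_0h$, and
\[
L_j:=T_{jj}\xi_j+h_jY_j\,,\qquad D_j:=T_{jj}\xi_j+2h_jY_j\,.
\]
Then $W=\sum_jL_j$, and neither $Y_j$ nor $W-D_j$ depends on $h_j$. Writing $\E_j$ for the expectation over $h_j$ alone, we have $\E_jL_j=0$ and
\[
\Gamma_j:=\E_j[L_jD_j]=T_{jj}^2\,\E\xi_j^2+3T_{jj}Y_j\,\E h_j^3+\frac2NY_j^2\,.
\]
For $\phi$ as in Lemma \ref{lem:stein}, Taylor's formula and H\"older's inequality give
\begin{align*}
\E[L_j\phi(W)]&=\E\bigl[L_j\bigl(\phi(W)-\phi(W-D_j)\bigr)\bigr]\\
&=\E[\Gamma_j\phi'(W-D_j)]+O\bigl(\|L_j\|_3\|D_j\|_3^2\bigr)
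=\E[\Gamma_j\phi'(W)]+O\bigl(\|L_j\|_3\|D_j\|_3^2\bigr)\,.
\end{align*}
By the assumptions on $T$, we have $\E Y_j^4\le3K^4+\E H_{12}^4\sum_kT_{jk}^4\lesssim K^4$. Hence
\[
\E|L_j|^3+\E|D_j|^3\lesssim K^3q^3\,\E h_j^6+K^3\,\E|h_j|^3\lesssim\frac{K^3}{Nq}\,.
\]
Summing over $j$, we obtain $\dW(W,Z)\lesssim\|\sum_j\Gamma_j-1\|_1+K^3/q$.

With $\mathbf d:=(T_{jj})_j$, the formula for $\Gamma_j$ gives
\[
\sum_j\Gamma_j=v(T)+3(\E H_{12}^3)\,\mathbf d^\top T_0h+\frac2NQ(T_0^2)\,.
\]
Since $\|T_0\|\le2\|T\|$ and $|\mathbf d|\le Kq\sqrt N$, we have $\|\mathbf d^\top T_0h\|_2=N^{-1/2}|T_0\mathbf d|\le2Kq\|T\|$. So the second term has $L^2$ norm $O(K\|T\|/N)$. Moreover $(T_0^2)_{jj}\le K^2N$ and $\|T_0^2\|_{\HS}\le\|T_0\|\|T_0\|_{\HS}\le2\|T\|KN$. By \eqref{eq:var}, the third term has $L^2$ norm $O(K^2/q+K\|T\|/N)$.
\end{proof}

To apply Lemma \ref{lem:quad}, we need the entries of $B$ and the diagonal of $B^2$. By \eqref{eq:cheb},
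\[
\E[g(S)U_k(S)]=(-1)^k\,\I[m^{k+3}]=c_{k+2}\qquad(k\ge0)\,.
\]
Thus $\E g(S)=c_2$ and, by Parseval's identity, $\E g(S)^2=b$. Next, write $g(\lambda)^2$ as a double integral and insert
\[
\frac1{(\lambda-z)(\lambda-z')}=\frac1{(\lambda-z)(z-z')}+\frac1{(\lambda-z')(z'-z)}\,.
\]
The two resulting integrals converge absolutely by \eqref{eq:I}, and they are equal by symmetry. Therefore $g(\lambda)^2=\I[2g(z)m(z)^2/(\lambda-z)]$. Evaluate the formulas for $g$ and $g^2$ at $M$, and subtract their expectations at $S$. Since $g$ and $m$ are bounded, \eqref{eq:I} and \eqref{eq:local} give
\begin{equation}\label{eq:B}
B_{jk}-\delta_{jk}c_2=\I\bigl[m^2(R_{jk}-\delta_{jk}m)\bigr]\prec\eta\psi\,,\qquad
(B^2)_{jj}-b=\I\bigl[2gm^2(R_{jj}-m)\bigr]\prec\eta\psi\,.
\end{equation}

Note that $\eta\psi\le q\Delta$. By \eqref{eq:sigma} we also have $|c_2|\lesssim q\sigma$, $b\asymp\eta\lesssim N\sigma^2$ and $\sigma\psi\lesssim\Delta$. Hence \eqref{eq:B} implies
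\begin{equation}\label{eq:K}
B_{jk}\prec q(\sigma+\Delta)\,,\qquad(B^2)_{jj}\prec N\sigma^2\,,
\end{equation}
as well as
\begin{equation}\label{eq:vB}
\begin{aligned}
v(B)-\sigma^2&=\kappa\sum_j(B_{jj}-c_2)(B_{jj}+c_2)+\frac2{N^2}\sum_j\bigl((B^2)_{jj}-b\bigr)-\frac{\sigma^2}N\\
&\prec\Delta(\sigma+\Delta)+\sigma^2\psi\lesssim\Delta(\sigma+\Delta)\,.
\end{aligned}
\end{equation}

If $\sigma\le\Delta$, then $\dW(Q(B),\sigma Z)\le(\E v(B))^{1/2}+\sigma\prec\Delta$ by \eqref{eq:vB}. If $\sigma>\Delta$, we condition on $M$ and apply Lemma \ref{lem:quad} to $T=B/\sigma$ with the smallest admissible $K$. By \eqref{eq:K}, $K\prec1$. Averaging over $M$, and using \eqref{eq:vB} and $\|B\|\lesssim1$, we get
\[
\dW(Q(B),\sigma Z)\lesssim\E\Bigl[\frac{|v(B)-\sigma^2|}\sigma+\frac{K^3\sigma}q+\frac KN\Bigr]\prec\Delta+\sigma\psi+\frac1N\lesssim\Delta\,.
\]
This proves the proposition.\qed

\subsection{Conclusion of the proof}

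The Wasserstein distance is at most the $L^1$ distance, so Lemma \ref{lem:lin} and Proposition \ref{prop:clt} give Theorem \ref{thm:quant}. Testing that estimate against the identity function shows that $\E f(A)_{ii}-c_0\prec\Delta$. By \eqref{eq:sigma}, both $\|c_1H_{ii}\|_1$ and $|\sqrt V-\sigma|\le|c_1|\sqrt{2/N}$ are $O(\eta/\sqrt N)$. Hence
\[
\dW\bigl(f(A)_{ii}-\E f(A)_{ii},\sqrt V\,Z\bigr)+|\E f(A)_{ii}-c_0|\prec\frac\eta{q^2}+\frac\eta{\sqrt N}+\frac1N\,.
\]
Under \eqref{eq:nondeg}, each of the first two terms on the right is at most $N^{-\tau/80}\sqrt V$. The third is at most $N^{-\tau/2}\sqrt{\eta/N}\lesssim N^{-\tau/2}\sqrt V$. The left-hand side is therefore $O(N^{-\tau/100}\sqrt V)$. Since convergence in $\dW$ implies convergence in distribution, both assertions of Theorem \ref{thm:main} follow.\qed

\end{document}
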